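# How many bootstrap samples does BUMPing need? Exact exponents for XOR and parity

Claude

*Autonomous unpublished manuscript*

**Abstract**

BUMPing grows a decision tree on each of $B$ bootstrap samples and keeps the best one. Its purpose is to find trees that greedy growing misses, and XOR is its standard illustration. We determine how large $B$ has to be. With $p$ binary inputs, the threshold for reaching the Bayes error is $p^{2+o(1)}$ for XOR and $p^{2^k-2+o(1)}$ for parity of order $k$. This is the square of the number of trials needed to guess the hard splits at random. For XOR we also find the limiting error when $B=p^b$. It is a step function of $b$ with infinitely many jumps, at $b=2,4/3,8/7,16/15,\ldots$. The lower bounds hold for every pruning and selection rule, and they are attained by maximum a posteriori selection among trees of moderate size. All of these results follow from one variational formula.

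*Key words:* BUMPing, decision trees, bootstrap, maximum a posteriori pruning, parity, moderate deviations

## 1 Introduction

Decision trees are usually grown one split at a time, so they can miss variables that are informative only jointly. BUMPing (Tibshirani and Knight, 1999) tries to repair this by growing trees on many bootstrap samples and selecting one of them on the training data. Hastie et al. (2009, Section 8.9) illustrate it with XOR: some resample happens to produce the right first split, and the rest of the tree follows. Kim, Kim and Jeon (2006) make the selection by posterior probability. They present their procedure, BUMP-MAP, as a cheaper alternative to the Markov chain search of Chipman et al. (1998). Its cost depends on the number of resamples needed before a good tree appears, which does not seem to have been studied.

Related theory is of two types. The first concerns greedy trees and their averages. The closest work is that of Tan, Klusowski and Balasubramanian (2024), who show that CART and random forests need exponentially many observations in $p$ to estimate parity in $L^2$. They bound the chance that the path of a test point meets a relevant variable by a quantity of order $(\log n)/p$. For the best of $B$ trees, such a bound is informative only when $B$ is smaller than $p$. The second type concerns other searches. Skewing reweights the observations according to their inputs (Page and Ray, 2003; Hellerstein et al., 2009). Tan, Ronen, Saarinen and Yu (2024) prove hitting time lower bounds for Bayesian tree samplers, including under pure interactions.

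The aim of this article is to find the exact exponent of $B$. Symmetry suggests that about $p$ resamples should solve XOR, since every variable looks like noise at the root. However, all resamples share one data set. A variable with an ordinary score in the data must overtake competitors that are favored by both the data and the resampling, and this doubles the exponent. There is also an opposing effect: a split on an irrelevant variable selects a new half of the data, and so supplies randomness that the bootstrap lacks. The balance between these effects produces the step function.

The rest of the paper proceeds as follows. Section 2 reviews BUMP-MAP and gives the set-up. Section 3 states the explicit results. Section 4 proves a general formula for the limiting error, and Section 5 evaluates it. Section 6 contains discussions.

## 2 Review of BUMPing and the set-up

### 2.1 The parity model

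Let $x$ be uniform on $\{-1,1\}^p$ and let $y\in\{-1,1\}$ satisfy
$$E(y\mid x)=\theta x_1\cdots x_k,$$
where $k\ge2$ and $\theta\in(0,1]$ are fixed. XOR is the case $k=2$. The variables in $[k]=\{1,\ldots,k\}$ are *relevant*. We write $x_A=\prod_{j\in A}x_j$.

The training sample consists of $n$ independent pairs $(x_i,y_i)$. Each of $B$ independent bootstrap samples consists of $m$ draws from it with replacement. We let $p\to\infty$ and assume
$$n\ge(\log p)^{10},\qquad \log n=p^{o(1)},\qquad m/n\to\gamma\in(0,\infty),\qquad B=p^{b+o(1)},$$
with $b>0$ fixed. The standard bootstrap has $\gamma=1$. Put $\sigma=\sqrt{1+\gamma}$ and $\rho=\gamma/(1+\gamma)$.

A node $t$ of depth $d_t$ is a subcube of *mass* $2^{-d_t}$. Its *address* is the string of signs leading to it, and the variables that it does not fix are *free*. Let $c(T)$ be the total mass of the terminal nodes of $T$ that fix all $k$ relevant variables. In every other terminal node $y$ has mean zero. Hence the best labelling of $T$ has error $(1-\theta c(T))/2$, and the Bayes error is $(1-\theta)/2$.

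### 2.2 BUMP-MAP

For a node $t$ and a free variable $j$, let $N_\pm$ be the number of bootstrap observations in $t$ with $x_j=\pm1$, and let $S_\pm$ be the sum of their labels. Up to a factor not depending on $j$, the decrease in Gini impurity is
$$G(t,j)=\frac{N_+N_-}{N_++N_-}\Big(\frac{S_+}{N_+}-\frac{S_-}{N_-}\Big)^2 .$$
Set $G(t,j)=-1$ if $N_+N_-=0$. To break ties, attach an independent uniform number to each address and variable. The *key* of $j$ at $t$ is the pair formed by $G(t,j)$ and this number, ordered lexicographically. A node is terminal if it is pure or cannot be split. Otherwise it is split on the free variable with the largest key. This gives fully grown trees $T^1,\ldots,T^B$.

Let $\tilde T$ be the set of terminal nodes of $T$, and let $R^\ell(T)$ be its misclassification rate on the $\ell$-th bootstrap sample. Cost-complexity pruning (Breiman et al., 1984) gives, for each $\lambda\ge0$, the smallest pruned subtree $T^\ell_\lambda$ of $T^\ell$ minimizing $R^\ell(T)+\lambda|\tilde T|$. Among all these candidates, BUMP-MAP maximizes the unnormalized posterior
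$$\Pi(T)=\prod_{t\in T-\tilde T}\frac{\alpha}{(1+d_t)^\beta}\ \prod_{t\in\tilde T}\Big(1-\frac{\alpha}{(1+d_t)^\beta}\Big)\frac{n_{t+}!\,n_{t-}!}{(n_t+1)!}.$$
Here $\alpha\in(0,1)$ and $\beta>0$ are fixed, $n_{t\pm}$ are the class counts of the training sample in $t$, and $n_t=n_{t+}+n_{t-}$. Terminal nodes are labelled by majority vote in the training sample.

We make one modification. Since this prior does not charge for the choice of split variables, we admit only candidates with at most $s$ terminal nodes, where $s\to\infty$ and $s\le\sqrt n$. Let $e_{\rm MAP}$ be the error of the selected classifier. Our lower bounds concern
$$e_{\rm opt}=\tfrac12\Big(1-\theta\max_{\ell\le B}c(T^\ell)\Big)\le e_{\rm MAP},$$
the smallest error of any labelling of any pruned subtree of any of the $B$ trees. They do not use the size restriction.

## 3 The number of bootstrap samples

The first result describes how the error on XOR falls as $B$ grows.

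**Theorem 1.** *Let $k=2$ and $\gamma\le1$. Put $b_{-1}=\infty$ and*
$$b_D=\frac1{1-\rho2^{-D}},\qquad D=0,1,2,\ldots.$$
*If $b_D<b<b_{D-1}$, then $e_{\rm opt}$ and $e_{\rm MAP}$ converge in probability to $(1-\theta2^{-D})/2$. If $b\le1$, they converge in probability to $1/2$.*

Table 1. Limiting error on noiseless XOR with the standard bootstrap

| $b$ | $(0,1]$ | $\cdots$ | $(16/15,\,8/7)$ | $(8/7,\,4/3)$ | $(4/3,\,2)$ | $(2,\infty)$ |
|---|---|---|---|---|---|---|
| error | $1/2$ | $\cdots$ | $7/16$ | $3/8$ | $1/4$ | $0$ |

We call $b^*$ the *threshold* if $e_{\rm MAP}\to(1-\theta)/2$ in probability for every $b>b^*$, while for every $b<b^*$,
$$e_{\rm opt}\ge(1-\theta)/2+\theta2^{-b-1}-o_P(1).$$

**Theorem 2.** *For $k\ge2$ and $\gamma\le1$, the threshold is $(1+\gamma)(2^{k-1}-1)$. For the standard bootstrap it is $2^k-2$.*

For comparison, the parity tree has $2^{k-1}-1$ splits with no marginal signal. Drawing them at random succeeds after order $p^{2^{k-1}-1}$ trials. Trying every set of $k$ variables takes fewer than $p^k$ trees.

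Larger resamples perturb the data less, and a different way to succeed takes over.

**Theorem 3.** *For $k=2$ and any $\gamma>0$, the threshold is*
$$b^*=\begin{cases}1+\gamma,&\gamma\le2/\sqrt3,\\[2pt] \big(\sqrt{3+3\gamma}-\sqrt\gamma\big)^2,&\gamma>2/\sqrt3.\end{cases}$$
*If $\gamma>2/\sqrt3$ and $b^*<b<1+\gamma$, then BUMP-MAP reaches the Bayes error although, with probability tending to one, all $B$ trees split the root on an irrelevant variable.*

## 4 A formula for the limiting error

Call a subcube *blind* if it fixes at most $k-2$ relevant variables. In a blind subcube, every single variable is independent of $y$. A blind internal node is *lucky* if it is split on a relevant variable, and a *decoy* otherwise.

A *pattern* $\tau$ is a finite tree whose internal nodes are all blind and whose irrelevant split variables form a set $J=\{k+1,\ldots,k+r\}$, with $r\ge0$. A variable may be used in several branches. A *copy* of $\tau$ is obtained by replacing the elements of $J$ with distinct irrelevant variables. A tree *begins with* $\tau$ if some copy is a pruned subtree of it. Let $q(\tau)$ be the total mass of the terminal nodes of $\tau$ that fix $k-1$ relevant variables.

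For $V\supseteq[k]$, let $\mathcal H_V$ be the span of the monomials $x_A$ with $A\subseteq V$ and $[k]\not\subseteq A$. These are orthonormal under the uniform distribution. For a pattern take $V=[k]\cup J$. For $U\subseteq J$, let $P_U$ be the projection that keeps the monomials with $A\subseteq[k]\cup U$.

For a blind subcube $t$ and a free variable $j$, put
$$\phi_{t,j}(x)=2^{d_t/2}\,1\{x\in t\}\,x_j .$$
If $t$ is an internal node with split variable $j_t$, write $\phi_t=\phi_{t,j_t}$. For internal nodes $t,t'$ we have
$$\langle\phi_{t'},\phi_{t,j}\rangle=0\quad\text{unless $(t',j_{t'})=(t,j)$ or $t'$ is a proper descendant of $t$.}\tag{1}$$
In particular, the $\phi_t$ are orthonormal.

Call $(g,h)\in\mathcal H_V^2$ *feasible* if, with $z=\sqrt\gamma\,g+h$,
$$\|P_Ug\|^2\le|U|\quad\text{for all }U\subseteq J,\tag{2}$$
$$|\langle z,\phi_t\rangle|\ge\sigma,\qquad |\langle z,\phi_t\rangle|\ge|\langle z,\phi_{t,j}\rangle|,\tag{3}$$
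where (3) is required for every internal node $t$ and every free $j\in V-\{j_t\}$. The *cost* of $\tau$ is
$$I(\tau)=\min\{\|g\|^2+\|h\|^2:(g,h)\text{ feasible}\}-r.$$
If $\tau$ has $N\ge1$ internal nodes, then (1) shows that $g=0$ together with a large multiple $h$ of $\sum_t(2N)^{-d_t}\phi_t$ is feasible. The feasible set is closed, so the minimum exists.

The vector $g$ represents the fluctuation of the data, and $h$ that of the resampling. Condition (2) says that variables with these fluctuations exist in the data. Condition (3) says that they win their splits.

Define
$$q_-(b)=\sup\{q(\tau):I(\tau)<b\},\qquad q_+(b)=\sup\{q(\tau):I(\tau)\le b\}.$$
There are countably many patterns, so $q_-=q_+$ outside a countable set.

**Theorem 4.** *For all $k\ge2$, $\gamma>0$ and $b>0$,*
$$\frac{1-\theta q_+(b)}2-o_P(1)\le e_{\rm opt}\le e_{\rm MAP}\le\frac{1-\theta q_-(b)}2+o_P(1).$$

The proof uses five lemmas and two standard facts. First, let $\xi_i$ be independent centered variables, uniformly bounded by $o((\log p)^{-1/2})$, whose variances sum to $v+o(1)$. A Taylor expansion shows that $Z=(2\log p)^{-1/2}\sum_i\xi_i$ satisfies
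$$Ep^{\lambda Z}=p^{v\lambda^2/4+o(1)}\quad\text{for each fixed }\lambda.\tag{4}$$
Second, suppose random vectors of fixed dimension satisfy $Ep^{\langle\lambda,Z\rangle}=p^{v\|\lambda\|^2/4+o(1)}$ for every $\lambda$, with $v>0$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives, for closed $F$ and open $O$,
$$P(Z\in F)\le p^{-\inf_F\|z\|^2/v+o(1)},\qquad P(Z\in O)\ge p^{-\inf_O\|z\|^2/v-o(1)}.\tag{5}$$

Let $\mathcal R$ consist of the labels and the relevant columns of the training sample. Call it *typical* if the sample averages of $x_A$ and $yx_A$, for all $A\subseteq[k]$, are within $n^{-1/2}(\log p)^{1/4}$ of their expectations. This has probability tending to one. We write $P'$ and $E'$ for probability and expectation given $\mathcal R$, along an arbitrary sequence of typical values. An event whose $P'$-probability always tends to zero also has unconditional probability tending to zero. An event is *negligible* if its probability is $O(p^{-C})$ for every $C$.

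Let $w_i$ be the multiplicity of observation $i$ in a bootstrap sample. Define the *score*
$$z(t,j)=(2m\log p)^{-1/2}\sum_iw_iy_i\phi_{t,j}(x_i).$$

**Lemma 1.** *Fix $H$ and $\delta\in(0,1)$. Outside a $P'$-negligible event, the following hold uniformly over all $B$ resamples and all subcubes $t$ of depth at most $H$.*

*(a) If $t$ is a node fixing fewer than $k$ relevant variables, it is split. If it fixes exactly $k-1$, it is split on the remaining one.*

*(b) If $t$ is blind, then $\sqrt{G(t,j)/(2\log p)}=|z(t,j)|+o(1)$ uniformly over free $j$.*

*(c) We have $\max_iw_i\le n^{1/8}$ and $2^{d_t}m^{-1}\sum_{x_i\in t}w_i^2=\sigma^2+o(1)$.*

*(d) If $t$ is blind, some free irrelevant $j$ has $|z(t,j)|\ge\sigma-\delta$.*

**Proof.** Apply Hoeffding's inequality to the irrelevant columns and then to the resampling. Outside a negligible event, the training and bootstrap averages of $x_A$ and $yx_A$, for all $|A|\le H+1$, are within $O(n^{-1/2}\log p)$ of their population values. Hence
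$$N_\pm=m2^{-d_t-1}+O(\sqrt n\log p).$$
If the children do not fix all relevant variables, then $S_\pm=O(\sqrt n\log p)$ and $G(t,j)=O(\log^2p)$. If $j$ is the only free relevant variable, then $G(t,j)$ has order $m$. A node fixing fewer than $k$ relevant variables contains both labels. This proves (a), and substitution in the formula for $G$ proves (b).

Each $w_i$ is binomial with bounded mean, so the event $\max_iw_i>n^{1/8}$ is negligible. Also $E\min(w_i,n^{1/8})^2\to\gamma(1+\gamma)$. Changing one draw changes $\sum_{x_i\in t}\min(w_i,n^{1/8})^2$ by $O(n^{1/8})$. Given the data, McDiarmid's inequality bounds the probability of a deviation of size $n^{7/8}$ by $\exp(-\Omega(\sqrt n))$. This proves (c).

Now condition also on the multiplicities and the columns fixed by $t$, and suppose (c) holds for $t$. The scores of the free irrelevant variables are then independent sums of weighted random signs. By (4) and (5), for fixed $a>0$ each satisfies
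$$P\big(|z(t,j)|\ge a\mid\cdots\big)=p^{-a^2/\sigma^2+o(1)}.\tag{6}$$
The probability that all are below $\sigma-\delta$ is therefore at most $\exp(-p^{c})$ for some $c>0$. A union bound proves (d). ∎

For a set $V\supseteq[k]$ of fixed size, define $\hat g,\hat h\in\mathcal H_V$ by their coefficients
$$\hat g_A=\frac{1\{A\not\subseteq[k]\}}{\sqrt{2n\log p}}\sum_iy_ix_{iA},\qquad \hat h_A=\frac1{\sqrt{2m\log p}}\sum_i\Big(w_i-\frac mn\Big)y_ix_{iA}.$$
For typical $\mathcal R$, the coefficients omitted from $\hat g$ are $o(1)$. So, if $t$ is blind and $\phi_{t,j}\in\mathcal H_V$,
$$z(t,j)=\big\langle\sqrt{m/n}\,\hat g+\hat h,\ \phi_{t,j}\big\rangle+o(1).\tag{7}$$

**Lemma 2.** *Let $\hat h$ and $\hat h'$ come from two different resamples. Under $P'$, the vector $(\hat g,\hat h,\hat h')$ satisfies (5) with $v=1$ on the space $\{(g,h,h'):P_\emptyset g=0\}$.*

**Proof.** Under $P'$, the vectors $(y_ix_{iA})_{A\not\subseteq[k]}$ are independent and centered. Their average covariance matrix tends to the identity because $\mathcal R$ is typical. Thus (4) applies to each linear functional of $\hat g$.

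Given the data, $\hat h$ and $\hat h'$ are independent, and each is a normalized sum of $m$ independent centered vectors. As in Lemma 1, their covariance matrix tends uniformly to the identity outside a negligible set of data. There, (4) shows that the conditional expectation of $p^{\langle\lambda,\hat h\rangle}$ is $p^{\|\lambda\|^2/4+o(1)}$. For all data it is at most $p^{O(1)}$, by Hoeffding's lemma. By the Cauchy–Schwarz inequality, the exceptional set makes a negligible contribution to the joint moment generating function, which therefore has the form required for (5). ∎

The next lemma uses first and second moments in the manner of the threshold theorem for small subgraphs of a random graph (Bollobás, 1981).

**Lemma 3.** *The probability that some $T^\ell$ begins with a given pattern $\tau$ tends to zero if $b<I(\tau)$, and to one if $b>I(\tau)$.*

**Proof.** We work under $P'$. For each copy of $\tau$ and each resample, regard $(\hat g,\hat h)$ as an element of $\mathcal H_V^2$, with $V=[k]\cup J$, by renaming variables.

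*The case $b<I(\tau)$.* Let $I_\delta$ be the cost when each inequality in (2) and (3) is relaxed by $3\delta$. Sublevel sets of the objective are compact, so $I_\delta\to I(\tau)$ as $\delta\to0$. Choose $\delta$ with $I_\delta>b$.

The vector $P_U\hat g$ depends only on the variables substituted for $U$, for which there are at most $p^{|U|}$ choices. By Lemma 2 and a union bound, with probability tending to one all copies satisfy $\|P_U\hat g\|^2\le|U|+\delta$ for all $U$. Suppose that this event and the conclusions of Lemma 1 hold. If a copy is a pruned subtree of $T^\ell$, then Lemma 1(b,d) and (7) show that its $(\hat g,\hat h)$ satisfies all the relaxed constraints. By Lemma 2, the expected number of pairs of a copy and a resample satisfying them is at most
$$Bp^r\,p^{-(I_\delta+r)+o(1)}\to0 .$$

*The case $b>I(\tau)$.* We may assume that $\tau$ has $N\ge1$ internal nodes. Take a minimizer, replace $g$ by $(1-\epsilon)g$, and change $h$ so that $z$ becomes
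$$z+\epsilon\sum_t\operatorname{sign}\langle z,\phi_t\rangle\,(2N)^{-d_t}\phi_t .$$
This increases $|\langle z,\phi_t\rangle|$ by $\epsilon(2N)^{-d_t}$. By (1), it changes each competing inner product at $t$ by at most half as much. For small $\epsilon$ we obtain a feasible pair, again written $(g,h)$, for which (3) is strict, (2) is strict for $U\ne\emptyset$, and
$$\Phi:=\|g\|^2+\|h\|^2<b+r.$$

For each $j\in J-U$, pick an internal node $t$ split on $j$. The corresponding $\phi_t$ are orthonormal and orthogonal to the range of $P_U$. So (3) gives $\|z-P_Uz\|^2\ge\sigma^2(r-|U|)$. By the Cauchy–Schwarz inequality, $\|g-P_Ug\|^2+\|h-P_Uh\|^2\ge r-|U|$. Hence
$$\|P_Ug\|^2+\|P_Uh\|^2<b+|U|\quad\text{for all }U\subseteq J.\tag{8}$$

Assign to the elements of $J$ disjoint blocks of irrelevant variables, each of size of order $p$. Consider only copies that take each variable from its own block. Call a pair of such a copy and a resample *good* if each coefficient of $(\hat g,\hat h)$ is within $\delta$ of the corresponding coefficient of $(g,h)$. If $Y$ is the number of good pairs, Lemma 2 gives $E'Y\ge p^{b+r-\Phi-o(1)}$.

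Consider two pairs whose copies agree exactly on $U\subseteq J$. If $U=\emptyset$ and the resamples differ, the two events are independent under $P'$. Otherwise apply Lemma 2 to the union of their variables. The two events prescribe the same coefficients in $P_U\hat g$, and also in $P_U\hat h$ if the resamples coincide. All other prescribed coefficients are distinct. Counting the two kinds of pairs gives
$$\frac{\operatorname{Var}'Y}{(E'Y)^2}\le p^{O(\delta)+o(1)}\Big(\sum_{U\ne\emptyset}p^{\|P_Ug\|^2-|U|}+\sum_Up^{\|P_Ug\|^2+\|P_Uh\|^2-b-|U|}\Big).$$
For small $\delta$ this tends to zero, by the strictness of (2) and by (8). Thus $Y/E'Y\to1$ in probability.

If $\delta$ is small enough, (7) gives an $\eta>0$ with the following property for large $p$. At each internal node of a good pair, the absolute score of the intended variable exceeds by $2\eta$ both $\sigma$ and the absolute scores of the other free variables of $V$.

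Call a good pair *spoiled* if Lemma 1(c) holds at its internal nodes and, at one of them, a variable outside $V$ has absolute score at least $\sigma+\eta$. The columns outside $V$ are independent of the columns in $V$ and of the multiplicities. By (6) and a union bound, the expected number of spoiled pairs is $o(E'Y)$. So, with probability tending to one, some good pair is not spoiled and the conclusions of Lemma 1 hold. By Lemma 1(a,b,c) and induction on depth, its bootstrap tree makes every split of the copy. ∎

Lemma 3 concerns bounded depth. A fully grown tree may have many lucky nodes further down, where the normal approximation fails. We show that they have little mass in all $B$ trees at once. The symmetry between relevant and irrelevant variables at blind nodes is the one used by Tan, Klusowski and Balasubramanian (2024). Here we need a bound by an arbitrary power of $1/p$.

**Lemma 4.** *For every $\epsilon>0$ and integer $\nu\ge1$, there is an $H$ with the following property. The unconditional probability that the union of the lucky nodes of $T^1$ of depth at least $H$ has mass greater than $\epsilon$ is at most $p^{-\nu+o(1)}$.*

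**Proof.** Put $L=\lceil2\log_2n\rceil=p^{o(1)}$ and $\omega_0=L(\log p)^2/p$. There are at most $n$ nodes of depth $L$, so their total mass is at most $1/n$.

Consider any path of length less than $L$, given by distinct variables and their signs and ending in a subcube $t$. Imagine adding a fresh column of independent uniform signs, with a fresh tie-breaker. Let $\omega(t)$ be the probability, over this new randomness only, that its key at $t$ exceeds the keys of all free irrelevant variables.

Given the labels, the multiplicities and the columns fixed by $t$, all these keys are independent with a common atomless law. Hence $\omega(t)$ is distributed as the minimum of at least $p-k-L$ independent uniform variables. There are at most $(2p)^L$ paths. So the event $\mathcal E$ that $\omega(t)\le\omega_0$ for all of them fails with probability at most $(2p)^Le^{-\omega_0(p-k-L)}$, which is negligible.

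Fix a list $(a_1,j_1),\ldots,(a_M,j_M)$, where the $j_i$ are relevant variables and the $a_i$ are distinct addresses of nondecreasing lengths less than $L$. Call it *realized* if each $a_i$ is a lucky node of $T^1$ split on $j_i$, and all unlisted ancestors of listed nodes are decoys. We claim that
$$P(\text{the list is realized},\ \mathcal E)\le\omega_0^M.\tag{9}$$

We may assume that no listed variable is repeated along a path and that each $a_i$ has at most $k-2$ listed proper ancestors, since otherwise the probability is zero. Grow an auxiliary tree to depth $L$ without stopping. Split $a_i$ on $j_i$, and split every other node on its free irrelevant variable of largest key. Let $t_i$ be its node at $a_i$.

First reveal the labels, the multiplicities, and the irrelevant columns with their tie-breakers. At step $i=1,\ldots,M$, reveal the entries of column $j_i$ for the observations in $t_i$, and the tie-breaker of $(a_i,j_i)$. Before step $i$, both the set of observations in $t_i$ and $\omega(t_i)$ are known. For an observation in $t_i$, the only relevant entries revealed so far belong to the listed proper ancestors of $a_i$. Any $k-1$ relevant variables are independent and uniform given $y$, and different observations are independent. Hence the entries revealed at step $i$ are conditionally independent uniform signs.

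It follows that $j_i$ beats all free irrelevant variables at $t_i$ with conditional probability $\omega(t_i)$. If the list is realized and $\mathcal E$ holds, then at every step $j_i$ beats them and $\omega(t_i)\le\omega_0$. Successive conditioning proves (9).

Choose $H$ with $\nu2^{-H}\le\epsilon/4$, and draw $\nu$ independent uniform sign strings of length $L$. On the event in the lemma, the lucky nodes with depth in $[H,L)$ cover mass at least $\epsilon/2$ for large $n$. Then, with conditional probability at least $(\epsilon/4)^\nu$, every string passes through such a node and the strings have distinct prefixes of length $H$. In that case, all the lucky nodes of depth less than $L$ on these strings form a realized list of length between $\nu$ and $k\nu$. Given the strings, there are at most $(k\nu L+1)^{k\nu}$ such lists. By (9), the probability in the lemma is at most
$$P(\mathcal E^c)+(4/\epsilon)^\nu(k\nu L+1)^{k\nu}\omega_0^\nu=p^{-\nu+o(1)}.\qquad∎$$

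**Lemma 5.** *If $I(\tau)<b$, then $e_{\rm MAP}\le(1-\theta q(\tau))/2+o_P(1)$.*

**Proof.** There are at most $(4p)^s$ trees with at most $s$ terminal nodes. For each, there are at most $4^s$ sets of pairs of a terminal node and a label. Since $s\log p+\log B=o(n)$, Hoeffding's inequality shows that the distributions of this pair in the population, the training sample and every bootstrap sample agree to within $o_P(1)$ in total variation, uniformly over these trees. Therefore $R^\ell(T)$, and the true error of $T$ with training majority labels, both equal $(1-\theta c(T))/2+o_P(1)$ uniformly.

Let $\operatorname{Ent}$ denote binary entropy. The usual bounds on binomial coefficients give
$$\log\Pi(T)=-\sum_{t\in\tilde T}n_t\operatorname{Ent}(n_{t+}/n_t)+O(s\log n).$$
The conditional entropy of a binary label is continuous in total variation, uniformly in the number of nodes, as one sees by approximating $\operatorname{Ent}$ uniformly by Lipschitz functions. Hence, uniformly over these trees,
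$$n^{-1}\log\Pi(T)=-\log2+\kappa\,c(T)+o_P(1),\qquad \kappa=\log2-\operatorname{Ent}\big(\tfrac{1+\theta}2\big)>0.\tag{10}$$

By Lemmas 3 and 1(a), with probability tending to one some $T^\ell$ has a pruned subtree $T'$ of bounded size with $c(T')=q(\tau)$. Take $\lambda=1/s$. Comparison with the root shows that $T^\ell_\lambda$ has at most $s/2+1\le s$ terminal nodes. Comparison with $T'$ gives $R^\ell(T^\ell_\lambda)\le R^\ell(T')+o(1)$, so $c(T^\ell_\lambda)\ge q(\tau)-o_P(1)$. By (10), the selected tree satisfies the same bound. ∎

**Proof of Theorem 4.** The upper bound follows from Lemma 5. For the lower bound, fix $\epsilon>0$ and take $H$ from Lemma 4 with $\nu>b$. With probability tending to one, the lucky nodes of depth at least $H$ cover mass at most $\epsilon$ in every $T^\ell$.

Let $\tau^\ell$ be the pattern whose internal nodes are the blind internal nodes of $T^\ell$ of depth less than $H$. A terminal node that fixes all relevant variables lies below $k-1$ lucky nodes. If all of these have depth less than $H$, it lies in a node counted by $q(\tau^\ell)$. Hence $c(T^\ell)\le q(\tau^\ell)+\epsilon$.

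There are finitely many patterns of depth at most $H$. By Lemma 3, with probability tending to one $I(\tau^\ell)\le b$ for all $\ell$. Thus $\max_\ell c(T^\ell)\le q_+(b)+\epsilon$. ∎

**Remark.** If $\theta=1$ and $b$ exceeds the cost of a pattern with $q(\tau)=1$, the size restriction can be dropped. The tree $T'$ in Lemma 5 is then $T^\ell_0$. Its terminal nodes are pure, so $\Pi(T')\ge n^{-O(1)}$, while a tree with more than $\sqrt n$ terminal nodes has $\Pi(T)\le\alpha^{\sqrt n-1}$. So for noiseless labels, Theorems 2 and 3 hold for the unmodified algorithm.

## 5 Evaluation of the costs

Let a pattern have $N$ internal nodes. Suppose that $K$ of them are lucky, and that $K_0$ of the lucky nodes have no decoy ancestor. Then $r\le N-K$. For a feasible pair put $u=z/\sigma$, so that $|\langle u,\phi_t\rangle|\ge1$ at every internal node. Since $P_\emptyset g=0$, the Cauchy–Schwarz inequality gives
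$$\|g\|^2+\|h\|^2\ge\|P_\emptyset z\|^2+\sigma^{-2}\|z-P_\emptyset z\|^2=\|u\|^2+\gamma\|P_\emptyset u\|^2.\tag{11}$$
The functions $\phi_t$ of the $K_0$ nodes lie in the range of $P_\emptyset$. Bessel's inequality therefore gives
$$I(\tau)\ge N+\gamma K_0-r\ge K+\gamma K_0.\tag{12}$$

**Lemma 6.** *The threshold exists and equals $\inf\{I(\tau):q(\tau)=1\}$.*

**Proof.** We show that $q(\tau)<1$ implies $1-q(\tau)\ge2^{-K}$. For a node $t$, let $f_t$ be the fraction of its mass that is not counted in $q(\tau)$, and let $K_t$ be the number of lucky nodes in its subtree. We claim that $f_t=0$ or $f_t\ge2^{-K_t}$.

This is clear at terminal nodes. At an internal node, $f_t$ is the average over the two children, and the claim follows by induction if both values are zero or both are positive. If exactly one is zero, then either $t$ is lucky or the subtree of that child contains a lucky node. The other child then has at most $K_t-1$ lucky nodes in its subtree, and the claim follows again.

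By (12), a pattern with $I(\tau)\le b$ has $K\le b$. So $q_+(b)\le1-2^{-b}$ below the infimum, while $q_-(b)=1$ above it. Now apply Theorem 4. ∎

**Proof of Theorem 1.** A pattern with $K=0$ has $q(\tau)=0$. A pattern with $K\ge2$ has cost at least $2\ge b_0$. A pattern with a single lucky node, at depth $D$, has $q(\tau)=q:=2^{-D}$. By Theorem 4, it suffices to show that the least cost of a pattern of this last kind is $b_D$.

Let $\phi$ be the function of the lucky node, which we may suppose is split on $x_1$. Put $\psi=P_\emptyset\phi=\sqrt q\,x_1$. The functions of the decoys are orthogonal to $\phi$ and to the range of $P_\emptyset$. Subtract from $u$ its components along them, and call the result $u'$. Splitting $\phi$ into $\psi$ and $\phi-\psi$, we obtain
$$1\le\langle u',\phi\rangle^2\le\big(\|u'\|^2+\gamma\|P_\emptyset u'\|^2\big)\Big(\frac q{1+\gamma}+1-q\Big).$$
The last factor is $1/b_D$. Hence (11) gives $I(\tau)\ge(N-1)+b_D-r\ge b_D$.

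For equality, let the internal nodes form a path $t_0,\ldots,t_D$. Split the first $D$ on distinct irrelevant variables and the last on $x_1$. Put
$$v=\sum_{i<D}\phi_{t_i}+b_D(\phi-\psi),\qquad g=\sqrt\rho\,v,\qquad h=(v+b_D\psi)/\sigma .$$
Then $\|g\|^2+\|h\|^2=D+b_D$, and
$$u=\sum_{i<D}\phi_{t_i}+b_D(\phi-\rho\psi).$$
Thus $\langle u,\phi_{t_i}\rangle=1$ for all $i\le D$. The competing inner products at $t_i$ are:

- $0$ for $x_2$;
- $2^{-(i'-i)/2}$ for the split variable of $t_{i'}$, when $i<i'<D$;
- $2^{-(D-i)/2}\,b_D/b_i$ for $x_1$, when $i<D$.

All lie in $[0,1]$, so (3) holds.

It remains to check (2). We have $P_\emptyset g=0$. The $D+1$ terms of $v$ involve disjoint sets of monomials, so for nonempty $U$,
$$\|P_Ug\|^2\le\rho\Big(|U|+\frac{1-q}{(1-\rho q)^2}\Big)\le\rho(|U|+1)\le|U|.$$
The last two inequalities use $\rho\le1/2$. Since $r=D$, this pattern has cost $b_D$. ∎

**Proof of Theorem 2.** Suppose $q(\tau)=1$. For each $i=0,\ldots,k-2$, the lucky nodes that fix exactly $i$ relevant variables partition the input space. If $e_t$ is the number of decoy ancestors of such a node, its mass is $2^{-i-e_t}$. Therefore
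$$2^{k-1}-1=\sum_{t\text{ lucky}}2^{-e_t}\le K_0+\frac{K-K_0}2 .$$
Since $\gamma\le1$, (12) gives
$$I(\tau)\ge(1+\gamma)K_0+(K-K_0)\ge(1+\gamma)(2^{k-1}-1).$$

For equality, split every node of depth $i$ on $x_{i+1}$, for $0\le i\le k-2$. Take $g=0$ and
$$h=\sigma\sum_{i=0}^{k-2}2^{i/2}\,x_1\cdots x_{i+1}.$$
At a node $t$ of depth $i$ we have $|\langle h,\phi_t\rangle|=\sigma$ and $\langle h,\phi_{t,j}\rangle=0$ for $j>i+1$. So the pair is feasible, and $\|h\|^2=(1+\gamma)(2^{k-1}-1)$. Lemma 6 completes the proof. ∎

**Proof of Theorem 3.** By Theorem 2 we may assume $\gamma>1$. Suppose $q(\tau)=1$. The children of each decoy are internal and the children of each lucky node are terminal. Hence $N=2K-1$ and $r\le K-1$.

For a feasible pair put $a=\|g\|$. Then $a\le\sqrt r$ by (2), and $\|z\|\ge\sigma\sqrt N$ by (3). Thus
$$\|g\|^2+\|h\|^2\ge a^2+\big(\sigma\sqrt N-\sqrt\gamma\,a\big)^2 .$$
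The right side decreases for $0\le a\le\sqrt{\rho N}$, and $\rho N>N/2>r$. Evaluating it at $a=\sqrt r$ gives
$$I(\tau)\ge\big(\sigma\sqrt N-\sqrt{\gamma r}\big)^2\ge\Big(\sigma\sqrt{2K-1}-\sqrt{\gamma(K-1)}\Big)^2 .$$
Differentiation shows that the last expression increases for $K\ge2$. Hence
$$I(\tau)\ge\min\big\{\sigma^2,\ (\sqrt3\,\sigma-\sqrt\gamma)^2\big\}.$$

The first value is attained by a lucky root, with $g=0$ and $h=\sigma x_1$. For the second, split the root on $x_3$ and both children on $x_1$. The choice
$$z=\sigma\big(x_3+\sqrt2\,x_1x_3\big),\qquad g=z/\|z\|,\qquad h=z-\sqrt\gamma\,g$$
is feasible and attains it. The second value is the smaller exactly when $\sqrt\rho>\sqrt3-1$, that is, when $\gamma>2/\sqrt3$. Lemma 6 now gives the threshold. The final assertion follows from Lemma 3, because a lucky root has cost $1+\gamma$. ∎

## 6 Discussions

By (10), the tree that maximizes the posterior among all trees with at most $s$ terminal nodes reaches the Bayes error. Below the threshold, BUMP-MAP fails because the bootstrap never proposes such a tree. More data does not change the exponents, which are the same for polylogarithmic $n$ and for $n$ equal to any power of $p$. Smaller resamples do change them: taking $m=n/10$ lowers the XOR threshold from $p^2$ to $p^{1.1}$.

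The optimal $h$ in Theorem 2 indicates what a successful resample does. By chance, it creates the lower-order effects $x_1,\ x_1x_2,\ \ldots,\ x_1\cdots x_{k-1}$. These supply the staircase structure of Abbe et al. (2022), which parity lacks. In the second case of Theorem 3 the constraint (2) is active, so success depends on a nearly extreme irrelevant variable in the data. This resembles the frozen phase of the random energy model (Derrida, 1981).

Our results determine $B$ only up to factors $p^{o(1)}$, which may be substantial for moderate $p$, and they do not give the limit at the jump points. They concern uniform binary inputs and the selection of a single tree. Continuous inputs, and the posterior-weighted average of trees suggested by Kim, Kim and Jeon (2006), need further arguments.

## References

Abbe, E., Boix-Adserà, E., Misiakiewicz, T., 2022. The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. In: Conference on Learning Theory.

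Bollobás, B., 1981. Threshold functions for small subgraphs. Math. Proc. Cambridge Philos. Soc. 90, 197–206.

Breiman, L., Friedman, J., Olshen, R., Stone, C., 1984. Classification and Regression Trees. Wadsworth.

Chipman, H., George, E., McCulloch, R., 1998. Bayesian CART model search. J. Am. Statist. Assoc. 93, 935–948.

Dembo, A., Zeitouni, O., 1998. Large Deviations Techniques and Applications, 2nd ed. Springer.

Derrida, B., 1981. Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B 24, 2613–2626.

Hastie, T., Tibshirani, R., Friedman, J., 2009. The Elements of Statistical Learning, 2nd ed. Springer.

Hellerstein, L., Rosell, B., Bach, E., Ray, S., Page, D., 2009. Exploiting product distributions to identify relevant variables of correlation immune functions. J. Mach. Learn. Res. 10, 2375–2411.

Kim, J., Kim, Y., Jeon, J., 2006. Maximum a posteriori pruning on decision trees and its application to bootstrap BUMPing. In: Kim, Y., Learning with Data Adaptive Features, Final Report AOARD-034050.

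Page, D., Ray, S., 2003. Skewing: an efficient alternative to lookahead for decision tree induction. In: Proceedings of the 18th International Joint Conference on Artificial Intelligence.

Tan, Y. S., Klusowski, J. M., Balasubramanian, K., 2024. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

Tan, Y. S., Ronen, O., Saarinen, T., Yu, B., 2024. On the computational efficiency of Bayesian additive regression trees: an asymptotic analysis. arXiv:2406.19958.

Tibshirani, R., Knight, K., 1999. Model search by bootstrap "bumping". J. Comput. Graph. Statist. 8, 671–686.
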